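# A Sharp Redundancy Threshold for Polynomial-Time Secure State Estimation under Randomly Placed Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure state estimation is NP-hard, yet search methods often cope with large systems in which a random constant fraction of the sensors is attacked. We determine how much redundancy makes such attacks tractable for every linear system. Suppose that there are $n$ states and that the sensors can be split into $L$ observable groups. Each sensor is compromised independently with a fixed probability $\alpha<1/2$, and an omniscient attacker then chooses arbitrary signals. Every group may be corrupted. Let $L^*=\ln n/\ln(1/\zeta)$, where $\zeta=2\sqrt{\alpha(1-\alpha)}$. We give a polynomial-time estimator that succeeds with high probability whenever $L\ge(1+\delta)L^*$. For $L\le(1-\delta)L^*$, there are systems on which every estimator fails with high probability. The guarantee also holds for $2\bar s$-sparse observable systems, with $L=\lfloor 2\bar s/g\rfloor+1$, where $g$ is the largest geometric multiplicity of an eigenvalue. Under bounded noise, the estimator flags no attack-free sensor and flags every attack above a computable level. When the group Gramians agree within a factor $R$, we bound its noise gain explicitly. For $\ln\ln n\ll\ln L\ll\min\{\ln n,\ln R\}$, the bound is $R^{(1/2+o(1))\ln n/\ln L}$, which is optimal over this class of systems.

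## 1 Introduction

Power networks, industrial plants and other Cyber-Physical Systems (CPS) are controlled through large numbers of networked sensors. An attacker who takes over some of them can mislead the state estimator and, through it, the controller. Secure state estimation asks for the true state and the attacked sensors, without a model of the injected signals.

For linear systems, every attack on $\bar s$ sensors can be corrected exactly when the system is $2\bar s$-sparse observable (Fawzi et al., 2014; Chong et al., 2015). General estimators that reach this limit search over subsets of sensors (Shoukry et al., 2017; Nakahira & Mo, 2018; Lee et al., 2019), while convex relaxations need further conditions (Fawzi et al., 2014; Pajic et al., 2017). Mao et al. (2022) show that the problem is NP-hard. They solve it in polynomial time when each eigenvalue is observable from $2\bar s+1$ individual sensors. For scalar sensors, this requires all geometric multiplicities to equal one.

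Our starting point is the graph-search method of Luo et al. (2019). In their experiments, it handles 200 sensors of which a random 30% are attacked. Their analysis does not reach this regime: the iteration bound is exponential, and the guarantees involve two quantities, $\bar s$ and a Gramian ratio $\Delta_s$, that they can evaluate only for small systems. This raises the question of which systems can provably and efficiently be defended against a randomly placed attack on a constant fraction of the sensors.

In this paper, we answer the question in terms of the number $L$ of disjoint observable groups of sensors. The simplest such system measures each of its $n$ states directly with $L$ sensors, and a majority vote for each state succeeds once $L$ exceeds about $L^*=\ln n/\ln(1/\zeta)$. For a general system there is no obvious vote to take. The groups may mix the states in unrelated and ill-conditioned ways, and if the groups are large, all of them are likely to contain attacked sensors. We prove that the same redundancy is nevertheless enough.

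1. For **every** linear system with $L\ge(1+\delta)L^*$ observable groups, a polynomial-time estimator withstands all attack signals on a random set of sensors, with high probability. This holds for each fixed $\alpha<1/2$, and the groups need not be known.
2. The threshold $L^*$ is sharp over this class of systems, including its constant, even for estimators of unlimited complexity.
3. Sparse observability of order $g\ln n$ is also sufficient, where $g$ is the largest geometric multiplicity. Correcting all attacks on $\alpha p$ out of $p$ sensors would require order $p$.
4. With $L$ observable groups, the noise gain has an explicit bound. Its exponent is optimal to leading order in the range stated in the abstract.

The closest earlier work is on static regression with scalar observations and randomly located corruptions. Chen et al. (2021) constrain the discarded observations spectrally and use a sum-of-squares relaxation to tolerate any rate below $1/2$. They assume bounded data and allow an additive error. Our semidefinite program adapts their idea. Diakonikolas et al. (2021) combine the normalization of Forster (2002) with $\ell_1$ regression and obtain exact noiseless recovery from $\tilde O(n^3/(1-2\alpha)^2)$ independent samples. For scalar static sensors, the same normalization and $\ell_1$ sampling bounds (Talagrand, 1990; Cohen & Peng, 2015) point to a redundancy of order $\ln n$, without a sharp constant. Chandrasekaran et al. (2025) precondition arbitrary matrices for sparse regression on random supports and bound the prediction error.

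In a dynamical system, one compromised sensor corrupts a whole block of equations. We therefore use matrix weights, a regularized form of Brascamp–Lieb scaling (Barthe, 1998; Garg et al., 2018) related to the row reweighting of Cohen et al. (2015). The main new ingredient is a bound on how much information this scaling can lose, together with a matching construction. To our knowledge, neither the sharp threshold nor the noise exponent was known, even for static systems.

Section 2 formulates the problem and Section 3 presents the estimator. Section 4 establishes its completeness, optimality and complexity. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Linear Dynamical Systems under Attack

Consider the system
$$x(t+1)=Ax(t)+v(t),\qquad y(t)=Cx(t)+e(t)+w(t),$$
with $n$ states and $p$ sensors, where $v$ and $w$ are noise and $e$ is the attack. Known inputs are omitted. Stacking $T$ consecutive readings of sensor $i$ gives
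$$Y_i=\mathcal O_ix_0+e_i+w_i. \tag{1}$$
Here $x_0$ is the state at the start of the window, $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{T-1}$, and $w_i$ collects the effect of both noise sources. We write $Y$ and $w$ for the vectors stacked over all sensors. We assume known bounds $\|w\|\le\bar w$ and $\|w_i\|\le\bar w_i$; one may take $\bar w_i=\bar w$.

Norms are Euclidean or spectral, $\|x\|_M^2=x^\top Mx$, $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$, and $\preceq$ is the semidefinite order. Let
$$G_i=\mathcal O_i^\top\mathcal O_i,\qquad G_{\mathcal I}=\sum_{i\in\mathcal I}G_i,\qquad G=\sum_{i=1}^pG_i.$$
A set $\mathcal I$ of sensors is *observable* if $G_{\mathcal I}\succ0$. The system has *redundancy* $L\ge2$ if at least one of the following conditions holds.

**(G)** The sensors can be partitioned into observable groups $\mathcal I_1,\dots,\mathcal I_L$. In this case we fix any $G_0\succ0$ and $R\ge1$ such that
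$$G_0\preceq G_{\mathcal I_j}\preceq R\,G_0,\qquad j=1,\dots,L. \tag{2}$$

**(S)** We have $T=n$, every set of $p-2\bar s$ sensors is observable, and $L=\lfloor2\bar s/g\rfloor+1$, where $g$ is the largest geometric multiplicity of an eigenvalue of $A$.

Inequality (2) is not an additional restriction, since suitable $G_0$ and $R$ always exist.

### 2.2 Secure State Estimation

Each sensor belongs to the compromised set $K$ independently with probability $\alpha\in(0,1/2)$. The attacker sees $K$, the state, the noise and the estimator. It then chooses arbitrary vectors $e_i$ for $i\in K$, while $e_i=0$ for $i\notin K$.

**Problem 1.** Construct an estimator that, with high probability over $K$, does the following for all states, admissible noises and attack signals. It estimates $x_0$ with an error bound that does not depend on the attack, flags no sensor with $e_i=0$, and flags every sensor whose attack exceeds a known level.

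For lower bounds we use a weaker requirement. An estimator *withstands* a set $K$ if, in the absence of noise, its error is bounded uniformly over all states and all attacks supported on $K$.

Most exact methods, including that of Luo et al. (2019), look for the explanation of the data with the fewest attacked sensors. That objective is unsuitable for Problem 1.

**Example 1.** Let $A$ be diagonal with distinct eigenvalues and let $T=n$. Take $L$ sensors that measure the sum of all states, and $n$ local sensors that measure one state each. Each sum sensor is observable by itself, so (G) holds. Let every compromised local sensor report as if its initial state were larger by one, and let the sum sensors report truthfully. The true state disagrees with about $\alpha n$ sensors. The falsified state disagrees with only $L$. If $n\gg L/\alpha$, the sparsest explanation is wrong with high probability.

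## 3 Gramian Balancing-based Secure State Estimation

The estimator compares the information held by sets of sensors in each direction of the state space, instead of counting sensors. It first limits the influence of every single sensor. It then looks for a state that fits the data after a minority of the information in every direction has been discarded.

*Weights* are symmetric $T\times T$ matrices with $0\preceq W_i\preceq I$. They define
$$B_i=\mathcal O_i^\top W_i\mathcal O_i,\qquad M=\sum_{i=1}^pB_i.$$
The weights are *$k$-balanced* if $M\succ0$ and $B_i\preceq M/k$ for all $i$. A set $K$ is a *$\beta$-minority* if
$$\sum_{i\in K}B_i\preceq\beta M. \tag{3}$$

Alg. 1 computes balanced weights offline. For blocks with one row, it has the form of the fixed-point iterations used for robust scatter estimation (Kent & Tyler, 1991).

> **Algorithm 1: Balance**
>
> **Input:** $\mathcal O_1,\dots,\mathcal O_p$, a level $\ell\ge1$, and a tolerance $q\in(0,1)$.
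>
> 1. Set $X\leftarrow G/\ell$.
> 2. Set $W_i\leftarrow(I+\mathcal O_iX^{-1}\mathcal O_i^\top)^{-1}$ for all $i$, and $M\leftarrow\sum_i\mathcal O_i^\top W_i\mathcal O_i$.
> 3. If $M\succeq q\ell X$, return the weights. Otherwise set $X\leftarrow M/\ell$ and go to line 2.

The online step is one semidefinite program. Let
$$Q_i=[\,Y_i,\,-\mathcal O_i\,]^\top W_i\,[\,Y_i,\,-\mathcal O_i\,].$$
For $\xi=(1,x^\top)^\top$, we have $\xi^\top Q_i\xi=\|Y_i-\mathcal O_ix\|_{W_i}^2$. The variables of the program are symmetric matrices of order $n+1$. The matrix $Z$ stands for $\xi\xi^\top$. The matrix $Z_i$ stands for $\xi\xi^\top$ if sensor $i$ is discarded, and for zero otherwise.
$$
\begin{aligned}
\min\quad&\sum_{i=1}^p\langle Q_i,Z-Z_i\rangle\\
\text{s.t.}\quad&Z=\begin{bmatrix}1&\hat x^\top\\ \hat x&V\end{bmatrix},\qquad 0\preceq Z_i\preceq Z\quad(i=1,\dots,p),\\
&\sum_{i=1}^pZ_i\otimes B_i\preceq\beta\,Z\otimes M,\\
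&\langle M,V\rangle\le1+2(\|Y\|+\bar w)^2 .
\end{aligned}\tag{4}
$$
The Kronecker constraint is the lifted form of (3). The last constraint only makes the feasible set bounded.

> **Algorithm 2: Estimate**
>
> **Input:** $Y$, the weights, the noise bounds, a level $\beta\in[1/4,1/2)$, and an accuracy $\epsilon\in(0,1)$.
>
> 1. Find a feasible point of (4) with value within $\epsilon$ of the optimum, and read off $\hat x$.
> 2. Set $r=(2\bar w+\sqrt\epsilon)/\sqrt{1-2\beta}$ and $t_i=\bar w_i+r\,\|\mathcal O_iM^{-1/2}\|$.
> 3. Return $\hat x$, and flag the sensors with $\|Y_i-\mathcal O_i\hat x\|>t_i$.

Neither algorithm uses the groups, $G_0$, $R$, or the eigenstructure of $A$.

## 4 Completeness, Optimality, and Complexity

Let
$$d(b\|\alpha)=b\ln\frac b\alpha+(1-b)\ln\frac{1-b}{1-\alpha},\qquad\zeta=2\sqrt{\alpha(1-\alpha)},$$
so that $d(\tfrac12\|\alpha)=\ln(1/\zeta)$. Under (G), for $1\le\ell<L$, let
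$$h=\left\lceil\frac{\ln\big(nL/(L-\ell)\big)}{\ln(L/\ell)}\right\rceil,\qquad\Gamma=3(R+1)^{h+1}. \tag{5}$$

### 4.1 Completeness and Optimality

The main theorem also lets the attacker seize $s$ further sensors of its own choice after seeing $K$.

**Theorem 1.** *Let the system have redundancy $L$. Choose $1\le\ell<L$, $q\in(0,1)$, $\beta\in[1/4,1/2)$ and an integer $s\ge0$ such that $\beta_s=\beta-s/(q\ell)>\alpha$. Then Alg. 1 terminates. With probability at least*
$$1-n\exp\big(-q\ell\,d(\beta_s\|\alpha)\big) \tag{6}$$
*over $K$, the following statements hold for all states, all admissible noises, and all attacks supported on $K$ and at most $s$ other sensors.*

*(i) Alg. 2 returns an estimate with $\|\hat x-x_0\|_M\le r$.*

*(ii) No sensor with $e_i=0$ is flagged, and every sensor with $\|e_i\|>2t_i$ is flagged.*

*(iii) Under (G),*
$$\|\hat x-x_0\|_{G_0}\le\sqrt{\frac{\Gamma}{\ell(1-2\beta)}}\;\big(2\bar w+\sqrt\epsilon\big). \tag{7}$$

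The proof uses three propositions. For $X\succ0$, define
$$F_i(X)=\mathcal O_i^\top(I+\mathcal O_iX^{-1}\mathcal O_i^\top)^{-1}\mathcal O_i,\qquad F(X)=\sum_iF_i(X).$$
We call $X\succ0$ a *certificate at level $\ell$* if $F(X)\succeq\ell X$.

**Proposition 2.** *If $X_*$ is a certificate at level $\ell$, then Alg. 1 returns $q\ell$-balanced weights with $M\succeq\ell X_*$. It does so after at most*
$$1+\frac{\ln\det G-\ln\det(\ell X_*)}{\ln(1/q)}$$
*iterations.*

**Proof.** Inversion reverses the semidefinite order, so each $F_i$ is monotone. Clearly $F_i(X)\preceq G_i$. Also, with $H=\mathcal O_iX^{-1/2}$, we have $H^\top(I+HH^\top)^{-1}H\preceq I$. Hence
$$F_i(X)\preceq X. \tag{8}$$

The iterates are $X_0=G/\ell$ and $X_{k+1}=F(X_k)/\ell$. Since $X_1\preceq X_0$, monotonicity makes the sequence nonincreasing. Since $X_*\preceq F(X_*)/\ell\preceq X_0$, induction gives $X_*\preceq X_k$ for all $k$.

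The test in line 3 is $X_{k+1}\succeq qX_k$. If it fails, the eigenvalues of $X_k^{-1/2}X_{k+1}X_k^{-1/2}$ are at most one and one of them is below $q$. Then $\det X_{k+1}<q\det X_k$, which gives the bound on the iterations. When the test succeeds, $M=\ell X_{k+1}\succeq\ell X_*$, and (8) gives $B_i\preceq X_k\preceq M/(q\ell)$. ∎

**Proposition 3.** *Let the system have redundancy $L$ and let $1\le\ell<L$.*

*(a) Under (G), there is a certificate at level $\ell$ with $X_*\succeq G_0/\Gamma$.*

*(b) Under (S), there is a certificate at level $\ell$. If $A$ and $C$ are rational with total bit length $N$, it can be chosen with $X_*\succeq2^{-\mathrm{poly}(N,\,1/(L-\ell))}I$.*

**Proof.** Under (G), the certificate is the inverse of a minimizer of a log-determinant potential. Comparing this minimizer with its truncations shows that its spectrum has a geometrically decaying tail. Under (S), we apply that result along a chain of invariant subspaces. Appendix A gives the details. ∎

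**Proposition 4.** *Let the weights satisfy $M\succ0$, and let the attack be supported on a $\beta$-minority. Then statements (i) and (ii) of Theorem 1 hold.*

**Proof.** The attacked sensors and the discarded sensors each hold at most a fraction $\beta$ of the information about the estimation error. The remaining fraction is controlled by the noise. Appendix B carries this out for the relaxation (4). ∎

**Proof of Theorem 1.** By Propositions 2 and 3, Alg. 1 returns $k$-balanced weights with $k=q\ell$. Put $S_i=kM^{-1/2}B_iM^{-1/2}$. Then $0\preceq S_i\preceq I$ and $\sum_iS_i=kI$.

We use the following bound (Tropp, 2012, Theorem 3.6). For independent random symmetric matrices $\Xi_i$, any real $t$ and any $\theta>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge t\Big]\le \exp(-\theta t)\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\exp(\theta\Xi_i)\Big).$$
Take $\Xi_i=\mathbf 1_{\{i\in K\}}S_i$. Then $\log\mathbb E\exp(\theta\Xi_i)=\varphi(S_i)$, where
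$$\varphi(u)=\ln\big(1-\alpha+\alpha\exp(\theta u)\big).$$
The function $\varphi$ is convex and vanishes at zero, so $\varphi(u)\le u\varphi(1)$ on $[0,1]$. Thus $\sum_i\varphi(S_i)\preceq k\varphi(1)I$, and
$$\Pr\Big[\lambda_{\max}\Big(\sum_{i\in K}S_i\Big)\ge k\beta_s\Big]\le n\inf_{\theta>0}\exp\big(k(\varphi(1)-\theta\beta_s)\big)=n\exp\big(-k\,d(\beta_s\|\alpha)\big).$$

Outside this event, $K$ is a $\beta_s$-minority. Any $s$ further sensors contribute at most $sM/k$, so the attack is supported on a $\beta$-minority. Proposition 4 gives (i) and (ii). Under (G), we have $M\succeq\ell G_0/\Gamma$, which gives (iii). ∎

If every nonzero attack exceeds its level $2t_i$, the flagged set is exactly the attacked set. The other sensors are observable by (3). In the noiseless case, least squares on them then returns $x_0$ exactly.

We next give lower bounds that hold for all estimators, whatever their running time.

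**Theorem 5.** *Let $\alpha\in(0,1/2)$ and $n,L\ge2$.*

*(a) There is a system satisfying (G) with $R=1$ on which every estimator withstands $K$ with probability at most*
$$\exp\Big(-\frac{n\,\zeta^{L+1}}{4\sqrt L}\Big).$$
*For odd $L$, this system also satisfies (S) with $g=1$.*

*(b) Let $m=\lceil(2/\alpha)\ln n\rceil$ and $h'=\lfloor\ln(n/2)/\ln(Lm)\rfloor$. Suppose that $h'\ge1$ and $R\ge16m^2$. There is a system satisfying (G) and (2) with the following property. With probability at least $1-1/n$, every estimator, even one that is told $K$, has*
$$\|\hat x-x_0\|_{G_0}\ge\frac{\bar w}{2\sqrt{mL}}\Big(\frac{R}{16m^2L}\Big)^{h'/2} \tag{9}$$
*for some state, some attack on $K$, and some noise with $\|w\|\le\bar w$.*

**Proof.** Part (a) uses the system that measures each state $L$ times. Part (b) uses a tree of states in which the loss of a few sensors amplifies the noise at every level. Both are analyzed in Appendix C. ∎

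**Corollary 6.** *Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. Let $n\to\infty$ and put $L^*=\ln n/\ln(1/\zeta)$.*

*(a) For every system with redundancy $L\ge(1+\delta)L^*$, Algs. 1 and 2 solve Problem 1 with probability at least $1-n^{-\delta/2}$. For $2\le L\le(1-\delta)L^*$, there are systems with redundancy $L$ on which every estimator withstands $K$ with probability $o(1)$.*

*(b) Suppose that $\ln\ln n=o(\ln L)$, $\ln L=o(\ln n)$ and $\ln L=o(\ln R)$. The smallest noise gain $\|\hat x-x_0\|_{G_0}/\bar w$ that can be guaranteed with probability $1-1/n$ for all systems satisfying (G) and (2) is*
$$R^{(1/2+o(1))\ln n/\ln L}.$$
*Algs. 1 and 2 attain it when $\epsilon\le\bar w^2$.*

**Proof.** For (a), take $s=0$ and $\ell=qL$. Choose constants $q$ and $\beta$ so close to $1$ and $1/2$ that
$$q^2(1+\delta)\,d(\beta\|\alpha)\ge(1+\delta/2)\ln(1/\zeta).$$
Then (6) is at least $1-n^{-\delta/2}$. Below the threshold, $n\zeta^L\ge n^\delta$ and $L=O(\ln n)$, so Theorem 5(a) applies.

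For (b), fix $\beta>\alpha$ in $[1/4,1/2)$. Take $s=0$, $q=1/2$ and $\ell=4\ln n/d(\beta\|\alpha)$. Then (6) equals $1-1/n$. Both $h$ and $h'$ are $(1+o(1))\ln n/\ln L$, which tends to infinity, and $16m^2L=R^{o(1)}$. Comparing (7) with (9) proves the claim. ∎

### 4.2 Complexity Analysis

We count arithmetic operations on real numbers, including square roots.

**Theorem 7.** *Let the system have redundancy $L$ and let $1\le\ell<L$. Each iteration of Alg. 1 takes $O(p(n+T)^3)$ operations.*

- *Under (G), there are at most $1+n\ln(LR\Gamma/\ell)/\ln(1/q)$ iterations.*
- *Under (S), with rational data of bit length $N$, the number of iterations is polynomial in $N$, $1/(L-\ell)$ and $1/(1-q)$.*

*The number of operations of Alg. 2 is polynomial in $n$, $p$, $T$ and $\ln\big((2+\|Y\|+\bar w)/\epsilon\big)$.*

**Proof.** The iteration counts follow from Propositions 2 and 3, using $G\preceq LR\,G_0$ under (G).

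For Alg. 2, change state coordinates so that $M=I$. Then $\|B_i\|\le1$ and $\|Q_i\|\le1+\|Y_i\|^2$. The feasible set of (4) lies in a ball of radius polynomial in $n$, $p$ and $\|Y\|+\bar w$. The point
$$Z=\operatorname{diag}\big(1,\,I/(2n)\big),\qquad Z_i=\beta Z/2$$
satisfies every inequality with slack at least $1/(16n)$. The feasible set therefore contains a ball of radius $1/\mathrm{poly}(n,p)$ in the free variables.

The ellipsoid method finds an $\epsilon$-optimal feasible point at a cost polynomial in the size of the program and in the logarithms of the ratio of these radii, the range of the objective, and $1/\epsilon$ (Ben-Tal & Nemirovski, 2001, Lecture 5). This gives the stated bound. ∎

In particular, the parameter choices in Corollary 6 give polynomial running time. The conditioning $R$ enters only through $\ln R$.

## 5 Discussion

**A computable guarantee.** Whenever Alg. 1 stops, its weights are $q\ell$-balanced. This alone implies (6) and statements (i) and (ii) of Theorem 1. A designer therefore obtains the success probability and the detection levels without finding the groups or computing $\bar s$ or $\Delta_s$.

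**Relation to $\Delta_s$.** With $W_i=I$, condition (3) reads $\lambda_{\max}(G_KG^{-1})\le\beta$. The constant $\Delta_s$ used by Shoukry et al. (2017) and Luo et al. (2019) bounds this eigenvalue for all sets of at most $\bar s$ sensors. Hence Proposition 4 also covers every worst-case attack on $\bar s$ sensors when $\Delta_s\le\beta<1/2$.

**Other models.** Under (G), the proofs use only equation (1). They apply unchanged to vector-valued sensors and time-varying systems. If $K$ is a uniformly random set of $\lfloor\alpha p\rfloor$ sensors, the failure bound in (6) at most doubles. This is because supersets of a set violating (3) also violate it, and a binomial variable with mean $\alpha p$ is at least $\lfloor\alpha p\rfloor$ with probability at least $1/2$.

**Limitations.** The threshold and the noise exponent are optimal over classes of systems, and a particular system may do better. The explicit noise bound (7) requires (G). Under (S), the gain is computed from $M$ but may be exponentially large. Finally, (4) contains a matrix inequality of order $n(n+1)$, and we make no claim that it is faster in practice than graph search.

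## 6 Conclusion

We showed that slightly more than $\ln n/\ln(1/\zeta)$ observable groups of sensors protect any linear system against randomly placed attacks of a fixed rate $\alpha<1/2$, with high probability and for arbitrary signals. Asymptotically, this much redundancy is already necessary when every state is measured directly. The estimator consists of a fixed-point iteration and one semidefinite program, and runs in polynomial time. Its noise gain has the optimal exponent in the range of Corollary 6(b).

## A Proof of Proposition 3

### A.1 Observable groups

Change coordinates so that $G_0=I$. For $P\succeq0$, let
$$\psi(P)=\sum_{i=1}^p\ln\det(I+\mathcal O_iP\mathcal O_i^\top).$$
By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For a group $\mathcal I$ with stacked matrix $\mathcal O_{\mathcal I}$, this gives
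$$\prod_{i\in\mathcal I}\det(I+\mathcal O_iP\mathcal O_i^\top)\ge\det(I+\mathcal O_{\mathcal I}P\mathcal O_{\mathcal I}^\top)=\det(I+P^{1/2}G_{\mathcal I}P^{1/2})\ge\det(I+P).$$
Taking logarithms and summing over the groups yields
$$\psi(P)\ge L\ln\det(I+P). \tag{10}$$

*Existence.* For $P\succ0$ with eigenvalues $\pi_1,\dots,\pi_n$, let $f(P)=\psi(P)-\ell\ln\det P$. By (10),
$$f(P)\ge\sum_k\big[L\ln(1+\pi_k)-\ell\ln\pi_k\big]. \tag{11}$$
Each term is nonnegative and tends to infinity as $\pi_k\to0$ or $\pi_k\to\infty$. Hence $f$ has a minimizer, which we denote by $P$ from now on. The gradient vanishes there, so
$$\sum_i\mathcal O_i^\top(I+\mathcal O_iP\mathcal O_i^\top)^{-1}\mathcal O_i=\ell P^{-1}.$$
Thus $X_*=P^{-1}$ is a certificate. It remains to show that $P\preceq\Gamma I$.

*An initial bound.* Let $\ln^+u=\max\{\ln u,0\}$ and define
$$\Phi(\theta)=\sum_k\ln^+(\pi_k/\theta).$$
Each term of (11) is at least $(L-\ell)\ln^+\pi_k$. Using $\ln\det(I+S)\le\operatorname{tr}S$ for $S\succeq0$, we obtain
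$$(L-\ell)\Phi(1)\le f(P)\le f(I/R)\le\frac{\operatorname{tr}G}{R}+\ell n\ln R\le nL(1+\ln R). \tag{12}$$

*Decay of the tail.* Fix $\theta\ge1$ and put $\theta'=(R+1)\theta$. Let $P_\theta$ have the same eigenvectors as $P$, with eigenvalues $\min\{\pi_k,\theta\}$. Put $D=P-P_\theta\succeq0$. Since $f(P)\le f(P_\theta)$,
$$\psi(P)-\psi(P_\theta)\le\ell\,\Phi(\theta). \tag{13}$$

By (2), $\|\mathcal O_i\|^2\le R$. The matrix $J_i=I+\mathcal O_iP_\theta\mathcal O_i^\top$ therefore satisfies $J_i\preceq\theta'I$, and
$$
\begin{aligned}
\ln\det(J_i+\mathcal O_iD\mathcal O_i^\top)-\ln\det J_i
&=\ln\det\big(I+D^{1/2}\mathcal O_i^\top J_i^{-1}\mathcal O_iD^{1/2}\big)\\
&\ge\ln\det\big(I+\mathcal O_i(D/\theta')\mathcal O_i^\top\big).
\end{aligned}
$$
Sum over $i$ and apply (10) to $D/\theta'$:
$$\psi(P)-\psi(P_\theta)\ge L\sum_{k:\,\pi_k>\theta}\ln\Big(1+\frac{\pi_k-\theta}{\theta'}\Big)\ge L\,\Phi(\theta'). \tag{14}$$
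The last step uses $\theta\le\theta'$. Together, (13) and (14) give
$$\Phi\big((R+1)\theta\big)\le\frac\ell L\,\Phi(\theta)\qquad\text{for all }\theta\ge1.$$

Apply this $h$ times, starting from (12). By the choice of $h$ in (5),
$$\Phi\big((R+1)^h\big)\le1+\ln R.$$
Every eigenvalue of $P$ is therefore at most $3R(R+1)^h\le\Gamma$. This proves (a).

### A.2 Sparse observability

Let $\ell<\ell_1<\ell_2<L$ divide $[\ell,L]$ into three equal parts. Let $\mathbb F=\mathbb Q$ if the data are rational, and $\mathbb F=\mathbb R$ otherwise. Factor the characteristic polynomial of $A$ as $\phi_1\cdots\phi_\nu$, with factors irreducible over $\mathbb F$ and repetitions allowed. Subspaces below are defined over $\mathbb F$ and then extended to $\mathbb R$.

*Step 1: balancing on one factor.* The space $E_j=\ker\phi_j(A)$ is a vector space over the field $\mathbb F[z]/(\phi_j)$, where $z$ acts as $A$. Its dimension over this field is at most $g$. Since $T=n$, each $\ker\mathcal O_i$ is $A$-invariant, so $E_j\cap\ker\mathcal O_i$ is a subspace over the same field. Every observable set of sensors therefore contains at most $g$ sensors whose common kernel meets $E_j$ only in zero.

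Remove such subsets one after another. As long as at most $2\bar s$ sensors have been removed, the rest are observable. This produces $L$ disjoint subsets, and we add any remaining sensors to one of them. The restrictions of the $\mathcal O_i$ to $E_j$ thus satisfy (G). Part (a) at level $\ell_2$, together with (8), gives weights $W_{ij}$ such that
$$\ell_2\|\mathcal O_iz\|_{W_{ij}}^2\le\sum_{k=1}^p\|\mathcal O_kz\|_{W_{kj}}^2\qquad\text{for all }z\in E_j\text{ and all }i. \tag{15}$$
The right side is positive definite on $E_j$.

*Step 2: combining the factors.* Let $f_j=\phi_1\cdots\phi_{j-1}$ and $N_j=\ker f_j(A)$. Then
$$0=N_1\subseteq N_2\subseteq\dots\subseteq N_{\nu+1}=\mathbb R^n.$$
Choose a complement $U_j$ of $N_j$ in $N_{j+1}$. The map $f_j(A)$ sends $U_j$ injectively into $E_j$, and it annihilates $U_k$ for $k<j$.

For $\eta\in(0,1)$, define the quadratic forms
$$b_i(x)=\sum_{j=1}^\nu\eta^{-2j}\,\|\mathcal O_if_j(A)x\|_{W_{ij}}^2 .$$
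Use coordinates $u=(u_1,\dots,u_\nu)$ with $x=\sum_k\eta^ku_k$ and $u_k\in U_k$. Then
$$\eta^{-j}f_j(A)x=f_j(A)u_j+\sum_{k>j}\eta^{k-j}f_j(A)u_k .$$
As $\eta\to0$, the form $b_i$ converges in these coordinates to
$$b_i^0(u)=\sum_j\|\mathcal O_if_j(A)u_j\|_{W_{ij}}^2.$$
By (15), the form $\sum_kb_k^0$ is positive definite and $\ell_2b_i^0\le\sum_kb_k^0$. For small $\eta$, it follows that $\sum_kb_k$ is positive definite and $\ell_1b_i\le\sum_kb_k$ for all $i$.

By the Cayley–Hamilton theorem, $\mathcal O_if_j(A)=H_j\mathcal O_i$ for some matrix $H_j$. Choose $\tau>0$ so small that the matrices
$$W_i^\circ=\tau\sum_j\eta^{-2j}H_j^\top W_{ij}H_j$$
satisfy $W_i^\circ\preceq I$. Since $\|\mathcal O_ix\|_{W_i^\circ}^2=\tau b_i(x)$, these weights are $\ell_1$-balanced. Let $M^\circ=\sum_i\mathcal O_i^\top W_i^\circ\mathcal O_i$.

*Step 3: the certificate.* Put $c=1/\ell-1/\ell_1$, $X_*=cM^\circ$ and $\kappa=1+1/(c\ell_1)$. Balance means that
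$$\|(W_i^\circ)^{1/2}\mathcal O_i(M^\circ)^{-1/2}\|^2\le1/\ell_1.$$
Consequently,
$$(W_i^\circ)^{1/2}\,(I+\mathcal O_iX_*^{-1}\mathcal O_i^\top)\,(W_i^\circ)^{1/2}\preceq\kappa I.$$
This is equivalent to $W_i^\circ\preceq\kappa(I+\mathcal O_iX_*^{-1}\mathcal O_i^\top)^{-1}$. Multiply by $\mathcal O_i^\top$ and $\mathcal O_i$, and sum over $i$, to obtain
$$F(X_*)\succeq M^\circ/\kappa=X_*/(c\kappa)=\ell X_*.$$

*Step 4: rational data.* Write $\Pi$ for quantities bounded by a polynomial in $N$ and $1/(L-\ell)$. Monic rational factors of the characteristic polynomial have polynomial bit length. So do $f_j(A)$, $H_j$, and suitable bases of $E_j$ and $U_j$. In these bases, the group Gramians of Step 1 have eigenvalues in $[2^{-\Pi},2^\Pi]$.

Part (a) then gives $\sum_kb_k^0(u)\ge2^{-\Pi}\|u\|^2$. Also, $|b_i-b_i^0|\le\eta\,2^\Pi\|u\|^2$, because $W_{ij}\preceq I$. Step 2 therefore works with $\eta\ge2^{-\Pi}$ and $\tau\ge2^{-\Pi}$. Since $\|x\|\le2^\Pi\|u\|$ and $c\ge2^{-\Pi}$, we obtain $X_*\succeq2^{-\Pi}I$. This proves (b). ∎

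## B Proof of Proposition 4

In this appendix, $K$ denotes a $\beta$-minority that contains the support of the attack.

*The true state is feasible.* Let $\xi_0=(1,x_0^\top)^\top$. Set $Z=\xi_0\xi_0^\top$, with $Z_i=Z$ for $i\in K$ and $Z_i=0$ otherwise. The Kronecker constraint follows from (3). The last constraint holds because $\beta<1/2$ and
$$(1-\beta)\|x_0\|_M^2\le\sum_{i\notin K}\|Y_i-w_i\|_{W_i}^2\le(\|Y\|+\bar w)^2 .$$
The objective at this point is $\sum_{i\notin K}\|w_i\|_{W_i}^2\le\bar w^2$. From now on, $(Z,Z_1,\dots,Z_p)$ denotes the point found by Alg. 2. Its value is at most $\bar w^2+\epsilon$.

*Two minorities.* Let $\Lambda=[\,-x_0,\ I\,]$, $D=\Lambda Z\Lambda^\top$ and $D_i=\Lambda Z_i\Lambda^\top$. Then $0\preceq D_i\preceq D$. Since $Z\succeq0$, we have $V\succeq\hat x\hat x^\top$, and hence
$$D\succeq(\hat x-x_0)(\hat x-x_0)^\top. \tag{16}$$

Let $a_1,\dots,a_n$ be the standard basis of $\mathbb R^n$, and put $z=\sum_k(\Lambda^\top a_k)\otimes a_k$. Then
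$$z^\top(Z_i\otimes B_i)z=\langle D_i,B_i\rangle,\qquad z^\top(Z\otimes M)z=\langle D,M\rangle.$$
The Kronecker constraint gives $\sum_i\langle D_i,B_i\rangle\le\beta\langle D,M\rangle$. Condition (3) gives $\sum_{i\in K}\langle D,B_i\rangle\le\beta\langle D,M\rangle$. All these inner products are nonnegative, so
$$(1-2\beta)\langle D,M\rangle\le\sum_{i\notin K}\langle D-D_i,B_i\rangle. \tag{17}$$

*The remaining information.* For a family $H=(H_i)_{i\notin K}$ of $T\times(n+1)$ matrices, define
$$|H|^2=\sum_{i\notin K}\operatorname{tr}\big(W_iH_i(Z-Z_i)H_i^\top\big).$$
Since $W_i\succeq0$ and $Z-Z_i\succeq0$, this defines a seminorm. For $i\notin K$, equation (1) gives
$$\mathcal O_i\Lambda=[\,w_i,\ 0\,]-[\,Y_i,\ -\mathcal O_i\,].$$
The squared seminorms of these three families are as follows.

- For $(\mathcal O_i\Lambda)$, it equals the right side of (17).
- For $([w_i,0])$, it is at most $\bar w^2$, because the top-left entry of $Z-Z_i$ is at most one.
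- For $([Y_i,-\mathcal O_i])$, it is at most the objective of (4), and so at most $\bar w^2+\epsilon$.

The triangle inequality and (17) yield
$$(1-2\beta)\langle D,M\rangle\le(2\bar w+\sqrt\epsilon)^2.$$
With (16), this proves (i).

*Identification.* By (1) and (i), every sensor satisfies
$$\|Y_i-\mathcal O_i\hat x-e_i\|\le\bar w_i+\|\mathcal O_iM^{-1/2}\|\,r=t_i.$$
Its residual is thus at most $t_i$ if $e_i=0$, and exceeds $t_i$ if $\|e_i\|>2t_i$. This proves (ii). ∎

## C Proof of Theorem 5

### C.1 The redundancy threshold

Let $A$ be diagonal with distinct eigenvalues and let $T=n$. Give each state a block of $L$ sensors that measure it directly. Taking one sensor from each block produces $L$ observable groups with equal Gramians, so (G) holds with $R=1$. If $L=2\bar s+1$, then (S) holds with $g=1$.

Fix an estimator, and let $\mathcal K$ be the family of sets that it withstands. Let $\mathcal K_k$ be the family of their intersections with block $k$.

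The family $\mathcal K_k$ cannot contain both a set $S$ and its complement in the block. To see this, let the sensors in $S$ report the trajectory from the state $ta_k$, where $a_k$ is the $k$-th unit vector, and let all other sensors report zero. These data arise from the state $0$ with an attack on $S$. They also arise from the state $ta_k$ with an attack on the rest of the block. As $t\to\infty$, the error cannot stay bounded in both cases.

Thus $\mathcal K_k$ omits at least one set from each complementary pair. Put $j=\lceil L/2\rceil$. There are $\frac12\binom{2j}{j}$ complementary pairs that contain a set of size $j$. Each member of such a pair has probability at least $(\alpha(1-\alpha))^j$. Since $\binom{2j}{j}\ge4^j/(2\sqrt j)$, the intersection of $K$ with block $k$ lies outside $\mathcal K_k$ with probability at least
$$\frac12\binom{2j}{j}\big(\alpha(1-\alpha)\big)^j\ge\frac{\zeta^{2j}}{4\sqrt j}\ge\frac{\zeta^{L+1}}{4\sqrt L}.$$
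The $n$ blocks are independent. Hence
$$\Pr[K\in\mathcal K]\le\Big(1-\frac{\zeta^{L+1}}{4\sqrt L}\Big)^n,$$
which proves (a).

### C.2 The noise gain

*The system.* Take $A=I$, $T=1$ and $a=\sqrt R/(4m)\ge1$. Form a complete rooted tree of depth $h'$ in which every internal node has $m$ children of each of $L$ colors. The root has no color. The tree has at most $2(Lm)^{h'}\le n$ nodes. Add isolated uncolored nodes until there are $n$, and assign a state $x_u$ to each node $u$.

Group $j$ has one sensor $(j,u)$ for every node $u$. It measures
$$
\begin{cases}
a\,x_u,&\text{if $u$ has color $j$},\\[2pt]
x_u+a\displaystyle\sum_{v\text{ child of }u\text{ of color }j}x_v,&\text{otherwise.}
\end{cases}
$$

The matrix of group $j$ is $(I+S_j)D_j$. Here $D_j$ is diagonal, with entry $a$ at nodes of color $j$ and entry $1$ elsewhere. The matrix $S_j$ has a one in position $(u,v)$ when $u$ does not have color $j$ and $v$ is a child of $u$ of color $j$, and has zeros elsewhere.

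The rows of $S_j$ have disjoint supports of size at most $m$, so $\|S_j\|\le\sqrt m$. Moreover $S_j^2=0$, so $(I+S_j)^{-1}=I-S_j$. The singular values of the group matrix therefore lie in $[1/(2\sqrt m),\,2a\sqrt m]$. Hence (2) holds with $G_0=I/(4m)$ and the given $R$.

*The random event.* Suppose that every internal node has, for every color $j$, a child $v$ of that color with $(j,v)\in K$. There are at most $n$ such requirements, and each fails with probability $(1-\alpha)^m\le n^{-2}$. They all hold with probability at least $1-1/n$.

*An almost invisible state.* Mark the root and give it the value $1$. For each marked internal node $u$, and each color $j$ that $u$ does not have, mark one child $v$ of color $j$ with $(j,v)\in K$, and set $x_v=-x_u/a$. Give all unmarked nodes the value zero.

Consider the readings at this state $x$.

- If $u$ is unmarked, then so are its children, and every sensor $(j,u)$ reads zero.
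- If $u$ is marked and has color $j$, then $(j,u)\in K$.
- If $u$ is marked, is internal and does not have color $j$, then $(j,u)$ reads $x_u+ax_v=0$.

Outside $K$, only sensors at marked leaves have nonzero readings. There are at most $L^{h'+1}$ of them, and each reading has magnitude $a^{-h'}$. Writing $C_{K^c}$ for the rows outside $K$, we obtain
$$\|C_{K^c}x\|\le\sigma:=\sqrt L\,\big(\sqrt L/a\big)^{h'},\qquad\|x\|_{G_0}\ge\frac1{2\sqrt m}.$$

Both states $\pm(\bar w/\sigma)x$ can produce the data $Y=0$. The attack cancels the readings on $K$, and a noise of norm at most $\bar w$ cancels the others. For one of these two states, the error of the estimator in the $G_0$ norm is at least $\bar w/(2\sigma\sqrt m)$. Substituting $a^2=R/(16m^2)$ gives (9). ∎
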